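# OPTIMIZATION BASED DOMAIN DECOMPOSITION WITH STEKLOV–POINCARÉ POWER NORMS AND THE LIMITS OF ITS CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Du's alternating algorithm for the Poisson problem on two planar subdomains, with interface norms given by powers of each subdomain's Steklov–Poincaré operator $S_i$. The transmission operators are then $\delta S_i^k$. For $k=0$ and $k=-1$, the algorithm is known to converge on every decomposition when the initial error has square integrable flux. We prove that no other real exponent has this property, whatever the weight $\delta>0$. For the other negative exponents, Fourier analysis predicts convergence. Nevertheless, given $k$ and $\delta$, the straight cut of a square can be altered inside an arbitrarily small disc so that the iteration diverges exponentially. The same holds for Lions's method with any given nonconstant periodic sequence of positive Robin parameters.

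**Key words.** domain decomposition, optimization, Steklov–Poincaré operator, divergence, finite element

**AMS subject classifications.** 65N55, 65N30, 65F10, 35P05

## 1. Introduction.

In the optimization approach to nonoverlapping domain decomposition, each subdomain in turn fits its Dirichlet and Neumann data to those of its neighbor. Du [5] showed that the norms used in the fit determine the algorithm. Four choices gave him a symmetric Dirichlet–Neumann iteration, Lions's Robin method [10] (twice), and a new $L^2$ least squares iteration. The first converges under a restriction on its weight that depends on the geometry. The others converge without such a restriction. Du expected other norms to produce further algorithms, and he also suggested varying the weights during the iteration. We determine how far his unconditional results extend to other power norms and, for the Robin method, to periodic weights.

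The model problem is

$$-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

A *decomposition* is a bounded, simply connected Lipschitz domain $\Omega\subset\mathbf R^2$, cut by an arc $\Gamma_0$ into two simply connected Lipschitz subdomains $\Omega_1,\Omega_2$. Let $S_i$ be the Steklov–Poincaré operator of $\Omega_i$. We consider the norms

$$\|v\|_{X_i}^2=(S_i^pv,v),\qquad \|g\|_{Y_i}^2=(S_i^qg,g),\qquad p,q\in\mathbf R, \tag{1.2}$$

for the Dirichlet and Neumann mismatches, and give the first a weight $\delta>0$. The iteration depends only on $\delta$ and $k=p-q-1$. The four examples of [5] have $k=1,0,0,-1$. The discrete norms proposed in [5, (4.1)] also allow $k=-2$ and $k=-3$.

Our main result is that convergence on every decomposition, for initial errors with $L^2$ flux, holds exactly when $k\in\{0,-1\}$. Sufficiency is due to Lions and Du, and we prove necessity. Positive exponents fail on rectangles. Negative exponents are more delicate, because all of them converge whenever $S_1$ and $S_2$ commute. No mode-by-mode analysis of the kind used to design optimized Schwarz methods [6] can therefore distinguish $k=-1$ from $k=-1/2$ or $k=-2$. We find an instability of $4\times4$ matrices that does distinguish them. We then embed these matrices approximately in the Steklov–Poincaré operators of a nearly straight cut of a square. The cut depends on the parameters and is highly oscillatory inside a small disc.

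Claeys [3] and Pechstein [13] allow different transmission operators on the two sides of an interface, but they adapt the exchange of data to those operators, which changes the algorithm. Cycles of Robin parameters were analyzed by Fourier methods in [7]. For the related Peaceman–Rachford iteration, it is classical that variable parameters can cause divergence when the matrices do not commute. The first example is usually attributed to Price and Varga, and sufficient conditions for convergence appear in [1, 12]. We show that every nonconstant positive cycle fails for (1.1) itself on some decomposition.

Our geometric construction combines three known ideas:

- modeling a Laplacian by a finite network, as in Colin de Verdière [4];
- thin domain limits [8];
- producing a boundary weight by oscillations, as in Bucur and Nahon [2].

Here a single curve must control the operators on both of its sides, including the relative position of their eigenvectors.

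Section 2 sets up the iteration, and section 3 constructs the interfaces. The divergence results are in section 4. Sections 5 and 6 treat finite element, parallel, and relaxed versions, and section 7 discusses the scope of the results.

## 2. Formulation of the problem.

Let $V_i$ be the space of functions in $H^1(\Omega_i)$ that vanish on $\partial\Omega_i\cap\partial\Omega$, with norm $\|\nabla v\|_{L^2}$. The trace $\gamma_i:V_i\to L^2(\Gamma_0)$ is compact. The Neumann-to-Dirichlet operator $N_i=\gamma_i\gamma_i^*$ is compact, self-adjoint, positive, and injective, and $S_i=N_i^{-1}$. All spaces are complexified when we discuss spectra.

Put $\sigma_1=1$ and $\sigma_2=-1$. Let $(\lambda,g)$ be the current errors in $u$ and $\partial u/\partial n_1$ on $\Gamma_0$. A step on $\Omega_i$ minimizes $\delta\|e-\lambda\|_{X_i}^2+\|S_ie-\sigma_ig\|_{Y_i}^2$ and passes $(e,\sigma_iS_ie)$ to the other subdomain. As in [5], we work with the optimality condition

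$$(S_i+\delta S_i^k)e=\delta S_i^k\lambda+\sigma_ig, \tag{2.1}$$

which we take as the definition of the step. With $F_i=(S_i+\delta S_i^k)^{-1}$ and $S=S_1+S_2$, a sweep over $\Omega_1$ and then $\Omega_2$ multiplies the error by

$$T=F_2(\delta S_2^k-S_1)F_1(\delta S_1^k-S_2)=(I-F_2S)(I-F_1S). \tag{2.2}$$

Since $0\le F_i\le N_i$, the last expression is bounded on $H_{00}^{1/2}(\Gamma_0)$ for every real $k$.

The iteration *converges* if $T^ne\to0$ in $H_{00}^{1/2}(\Gamma_0)$ whenever $S_2e\in L^2(\Gamma_0)$. It *diverges exponentially* if $\limsup\|T^ne\|^{1/n}>1$ for some real $e$ of this class. The known result is the following.

**THEOREM 2.1** (Lions [10]; Du [5, Corollaries 3.5 and 3.7]). *If $k=0$ or $k=-1$, the iteration converges for every $\delta>0$ on every decomposition.*

The proofs in [5] assume that the fluxes of all the errors lie in $L^2(\Gamma_0)$. Formula (2.3) below shows that this follows from our assumption on the initial error.

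To compare different interfaces with each other and with matrices, we call $G=(G_1,G_2)$ a *pair* if $G_1,G_2$ are compact, self-adjoint, nonnegative operators on one separable Hilbert space. We use the pseudometric

$$\operatorname{dist}(G,G')=\inf_U\max_{i=1,2}\|(G_i\oplus0)-U(G_i'\oplus0)U^*\|,$$

where $0$ acts on $\ell^2$ and $U$ is unitary. Limits of pairs are taken in this sense. The pair $(N_1,N_2)$ of an interface is denoted by $N[\Gamma_0]$.

For $k\le0$ and any pair $G$, define bounded operators

$$\Pi_i(\lambda,g)=(G_i\zeta,\sigma_i\zeta),\qquad \zeta=(I+\delta G_i^{1-k})^{-1}(\delta G_i^{-k}\lambda+\sigma_ig), \tag{2.3}$$

with $G_i^0=I$. When $G_i=S_i^{-1}$, the operator $\Pi_i$ performs the step (2.1), and it is a projection onto the graph of $\sigma_iS_i$. An eigenvector of $\Pi_2\Pi_1$ with eigenvalue $z\ne0$ is then the same thing as a vector $(e,-S_2e)\neq0$ with $Te=ze$ and $S_2e\in L^2$. If $|z|>1$, the real or imaginary part of $e$ exhibits exponential divergence.

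**LEMMA 2.2.** *Let $M(G)$ be a fixed finite product of operators (2.3), possibly with different weights, and let $O\subset\mathbf C\setminus\{0,1\}$ be open. The set of pairs $G$ for which $M(G)$ has an eigenvalue in $O$ is open. If it contains $G$, it contains $G'\oplus G$ for every pair $G'$. For $M=\Pi_2\Pi_1$ and $k<0$, the condition is open jointly in $(G,k,\delta)$.*

*Proof.* By the continuous functional calculus, $M(G)$ is norm continuous in $G$ and the weights. It is jointly continuous in $k<0$ as well, since $t^{-k}$ then depends continuously on $k$, uniformly for $t$ in bounded subsets of $[0,\infty)$. The construction respects direct sums and unitary equivalence.

The operator $M(0)$ has the form $\begin{pmatrix}0&0\\cI&I\end{pmatrix}$. Its spectrum is $\{0,1\}$, so zero summands do not affect the eigenvalues in $O$. Moreover, $M(G)-M(0)$ is compact. The spectrum of $M(G)$ outside $\{0,1\}$ therefore consists of isolated eigenvalues of finite multiplicity. Such eigenvalues persist under perturbations of small norm [9, Chapter IV, section 3]. $\square$

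## 3. Realization of matrices by interfaces.

In this section $\Omega=(-1,1)^2$, and $B_\varepsilon$ is the open disc of radius $\varepsilon<1$ about the origin. The flat cut $y=0$ has subdomains $\Omega_1^\flat$ (below) and $\Omega_2^\flat$ (above), spaces $V_i^\flat$, and pair $N^\flat$. An *$\varepsilon$-perturbation* of the flat cut is a simple arc that agrees with it outside $B_\varepsilon$ and has length less than $2+\varepsilon$.

Two real symmetric positive definite matrices of even order $d$ form a *staggered pair* if they are block diagonal with the index blocks

$$G_1:\ \{1\},\{2,3\},\dots,\{d-2,d-1\},\{d\},\qquad G_2:\ \{1,2\},\{3,4\},\dots,\{d-1,d\}.$$

A direct sum of staggered pairs is staggered. Our aim is to approximate $N^\flat\oplus G$, for any staggered $G$, by the pairs of $\varepsilon$-perturbations.

### 3.1. A convergence criterion.

We use the following form of a standard variational argument.

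**LEMMA 3.1.** *Let $\beta_n:\mathcal V_n\to H$ and $\beta:\mathcal V\to H$ be compact operators between Hilbert spaces. Assume the following.*

(a) *If $\|u_n\|\le1$ along a subsequence, then along a further subsequence $\beta_nu_n\to\beta u$ for some $u$ with $\|u\|\le1$.*

(b) *For each $u$ in a dense subset of $\mathcal V$, there are $u_n$ with $\|u_n\|\to\|u\|$ and $\beta_nu_n\to\beta u$.*

*Then $\|\beta_n\beta_n^*-\beta\beta^*\|\to0$.*

*Proof.* Let $A_n$ and $A$ be the images of the unit balls, and let $\eta>0$. By (a), $A_n$ lies within distance $\eta$ of $A$ for large $n$. The precompact set $A$ has a finite $\eta$-net of points $\beta u$, with $u$ in the dense subset and $\|u\|<1$. By (b), $A$ lies within $2\eta$ of $A_n$ for large $n$.

Hence $\|\beta_n^*g\|=\sup_{x\in A_n}|(x,g)|$ tends to $\|\beta^*g\|$ uniformly for $\|g\|\le1$. The quadratic forms of the self-adjoint operators $\beta_n\beta_n^*$ thus converge uniformly on the unit ball. $\square$

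### 3.2. Weighted interfaces.

For a bounded positive function $w$ on $\Gamma_0$, let $N[\Gamma_0,w]$ be the pair $w^{1/2}N_iw^{1/2}$. Up to unitary equivalence, it is obtained by taking traces in $L^2(\Gamma_0,w\,ds)$. The next lemma is a two-sided version of the oscillation argument in [2].

**LEMMA 3.2.** *Let $\Gamma_0$ be polygonal and let $w\ge1$ be piecewise constant. Suppose that $B_\varepsilon$ contains the interior vertices of $\Gamma_0$ and the closure of $\{w\neq1\}$. Then there are interfaces, equal to $\Gamma_0$ outside $B_\varepsilon$, whose pairs tend to $N[\Gamma_0,w]$ and whose lengths tend to $\int_{\Gamma_0}w\,ds$. They can be chosen polygonal, and they can be chosen $C^\infty$.*

*Proof.* We begin with a general observation. Let $\Phi_n$ be uniformly bi-Lipschitz homeomorphisms of the plane that equal the identity outside closed sets $E_n\subset B_\varepsilon$ of area tending to zero. Suppose that the stretch factors $w_n=|d\Phi_n/ds|$ converge almost everywhere on $\Gamma_0$ to $w$. Then

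$$N[\Phi_n(\Gamma_0)]\to N[\Gamma_0,w]. \tag{3.1}$$

To see this, apply Lemma 3.1 to $\beta_nu=w_n^{1/2}\gamma_i(u\circ\Phi_n)$ and $\beta=w^{1/2}\gamma_i$. In (a), the functions $u_n\circ\Phi_n$ are bounded in $V_i$. A subsequence converges weakly to some $u$, and its traces converge strongly. The fields $1_{\Omega_i\setminus E_n}\nabla(u_n\circ\Phi_n)$ have norm at most one and converge weakly to $\nabla u$, so $\|u\|\le1$. In (b), take $u_n=u\circ\Phi_n^{-1}$. Its energy differs from that of $u$ by at most $C\int_{E_n\cap\Omega_i}|\nabla u|^2$, which tends to zero.

Now reset $w$ to $1$ near the vertices and near its jumps. Since $\gamma_i$ is compact, this changes $w^{1/2}\gamma_i$ arbitrarily little in norm. We may thus assume that $w=1$ except on finitely many disjoint closed segments, each interior to an edge, and that $w$ is constant on each segment.

Take coordinates in which one such segment lies on the $x$-axis. Let $f_n$ be a sawtooth on it with $n$ equal teeth and slopes $\pm\sqrt{w^2-1}$, extended by zero. Set

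$$\Phi_n(x,y)=\bigl(x,\ y+(1-\sqrt n\,|y|)_+f_n(x)\bigr).$$

Since $f_n=O(1/n)$, these maps are uniformly bi-Lipschitz for large $n$. Performing this construction on every segment gives $w_n=w$, and (3.1) proves the polygonal case.

It remains to round the corners of a fixed polygonal interface. Near a vertex it is a graph $y=c|x|$. Choose a smooth $\psi$ equal to $c|x|$ for $|x|\ge1$. Choose a compactly supported smooth $\chi$ equal to $1$ on $[-|c|,|c|]$, with derivative so small that

$$\Phi(x,y)=\bigl(x,\ y+\chi(y)(\psi(x)-c|x|)\bigr)$$

is bi-Lipschitz. Use $\Phi_n=\Phi(n\,\cdot)/n$ at each vertex and apply (3.1) with $w=1$. The resulting interfaces are smooth, and their lengths converge to that of the polygon. $\square$

### 3.3. Thin teeth.

Let $r\geq 2$ be even, and let $b_0,\dots,b_r>0$ satisfy

$$\sum_{l\text{ even}}b_l=\sum_{l\text{ odd}}b_l=:b. \tag{3.2}$$

In the rectangle $[0,b]\times[0,1]$, with coordinates $(\xi,t)$, draw the zigzag through the points

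$$(0,0),\ (0,1),\ (b_0,0),\ (b_1,1),\ (b_0+b_2,0),\ (b_1+b_3,1),\ \dots,\ (b,1),\ (b,0).$$

Call its segments $W_0,\dots,W_{r+1}$. They cut the rectangle into triangles $\Delta_0,\dots,\Delta_r$. The triangle $\Delta_l$ has sides $W_l$ and $W_{l+1}$ and a horizontal base of length $b_l$. For even $l$ the base lies on $t=0$, and we assign $\Delta_l$ to side $1$. For odd $l$ it lies on $t=1$, and we assign $\Delta_l$ to side $2$. Each of $W_1,\dots,W_r$ borders one triangle of each side.

Let $Z_i$ consist of the functions on the triangles of side $i$ that belong to $H^1$ on each triangle, vanish on the bases, and do not depend on $\xi$. Its squared norm is $\sum_l\int_{\Delta_l}|v_t|^2$. Fix positive step functions $\omega_1,\dots,\omega_r$ on $(0,1)$. The traces on $W_1,\dots,W_r$ define compact operators

$$\beta_i:Z_i\to H_\omega=\bigoplus_{j=1}^rL^2\bigl((0,1),\omega_j\,dt\bigr),\qquad G_i^\omega=\beta_i\beta_i^*.$$

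For large $L$, place the zigzag in $\Omega$ by setting $x=L^{-3}\xi$ and $y=L^{-2}t$. Let $\Gamma^L$ be the flat cut with the segment $0\le x\le bL^{-3}$ replaced by this zigzag. Define $w_L$ by $w_L\,ds=L^{-1}\omega_j\,dt$ on the image of $W_j$ for $1\le j\le r$, and put $w_L=1$ elsewhere. On the zigzag $ds\le2L^{-2}dt$ for large $L$, so eventually $w_L\ge1$. Also, $\int w_L\,ds\to2$. We claim that

$$N[\Gamma^L,w_L]\to N^\flat\oplus G^\omega. \tag{3.3}$$

For a function $u$ on the $i$th subdomain, write $u=\sqrt L\,v(\xi,t)$ on its triangles. Its energy on one triangle is

$$\int_{\Delta_l}\bigl(L^2|v_\xi|^2+|v_t|^2\bigr)\,d\xi\,dt. \tag{3.4}$$

We embed $L^2(\Gamma^L,w_L\,ds)$ isometrically in $L^2(-1,1)\oplus H_\omega\oplus L^2(0,1)^2$ by recording three components:

1. $u$ on the flat part, extended by zero;
2. $L^{-1/2}u$ on $W_1,\dots,W_r$;
3. $L^{-1}u$ on $W_0$ and $W_{r+1}$.

The embedding is the same for both sides. We verify Lemma 3.1 for the resulting trace maps, with the limit map $(u,v)\mapsto(u|_{y=0},\beta_iv,0)$ on $V_i^\flat\oplus Z_i$.

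For (a), let $u_L$ have energy at most one. Call the subdomain with its triangles removed the *bulk*. On side $1$ the bulk is $\Omega_1^\flat$. On side $2$ it is the union of

$$(-1,0)\times(0,1),\qquad(bL^{-3},1)\times(0,1),\qquad(-1,1)\times(L^{-2},1).$$

These rectangles have side lengths between $1/2$ and $2$, and $u_L$ vanishes on the top side of each. In both cases the planar trace theorem bounds $u_L$ in $L^{12}$ of the boundary of the bulk, uniformly in $L$. Hölder's inequality then gives

$$\int_E|u_L|^2\,ds\le C|E|^{5/6} \tag{3.5}$$

for every measurable subset $E$ of that boundary.

On the base of a triangle, (3.5) yields $\int|v_L|^2d\xi\le CL^2L^{-5/2}\to0$. Together with (3.4), this bounds $v_L$ in $H^1(\Delta_l)$. A subsequence converges weakly, with strongly convergent traces. Its limit $v$ vanishes on the bases and satisfies $v_\xi=0$, so $v\in Z_i$. The second component therefore tends to $\beta_iv$.

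The third component tends to zero. On side $1$ it equals the trace of $L^{-1/2}v_L$, and on side $2$ we use (3.5).

Along a further subsequence, $u_L$ converges weakly to some $u$ in $H^1(\Omega_i^\flat\setminus[-s,s]^2)$ for every $0<s<1$. Lower semicontinuity gives $\|\nabla u\|^2+\|v\|^2\le1$, and in particular $u\in V_i^\flat$. The traces converge in $L^2$ on $|x|>s$, and (3.5) makes their contribution on $|x|<s$ uniformly small. The first component thus tends to $u|_{y=0}$, which proves (a).

For (b), the functions in $V_i^\flat$ that vanish near the origin are dense, because a point has zero capacity in the plane. Given such a $u$ and any $v\in Z_i$, set $u_L=u$ in the bulk and $u_L=\sqrt L\,v$ in the triangles. For large $L$, this function is admissible, and its energy is exactly $\|\nabla u\|^2+\|v\|^2$. Its first two trace components are $u|_{y=0}$ and $\beta_iv$, and the third tends to zero. This proves (3.3).

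### 3.4. Point masses.

The width of $\Delta_l$ at height $t$ is $b_l(1-t)$ for even $l$ and $b_lt$ for odd $l$. Integrating its reciprocal from the base gives the resistance

$$R_l(t)=-b_l^{-1}\log(1-t)\quad(l\text{ even}),\qquad R_l(t)=-b_l^{-1}\log t\quad(l\text{ odd}).$$

Each $R_l$ is integrable and maps $(0,1)$ bijectively onto $(0,\infty)$. In $Z_i$, evaluation at height $t'$ in $\Delta_l$ is represented by the function $\min\{R_l(\cdot),R_l(t')\}$ on that triangle. In particular, $|v(t)-v(t')|^2\le|R_l(t)-R_l(t')|\,\|v\|^2$ there.

Fix heights $t_j\in(0,1)$ and masses $m_j\ge0$, and let $\omega_j=s+(m_j/s)1_{(t_j,t_j+s)}$ for small $s>0$. Define $\beta_i'$ by replacing the $j$th component of $\beta_iv$ with its value at $t_j$, regarded as a constant function. The last inequality shows that $\|\beta_i-\beta_i'\|\to0$ as $s\to0$, while $\|\beta_i'\|$ stays bounded.

The constant $1$ has squared norm $m_j+s$ in the $j$th component. Computing $\beta_i'\beta_i'^*$ in the basis of normalized constants, we find that $G^\omega$ tends to a pair of $r\times r$ matrices. The $i$th matrix has entries

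$$\sqrt{m_jm_{j'}}\,\min\{R_l(t_j),R_l(t_{j'})\}\quad\text{if }j,j'\in\{l,l+1\}\text{ with }\Delta_l\text{ on side }i, \tag{3.6}$$

and its other entries are zero.

Now let $G$ be a staggered pair of order $d$. After conjugating both matrices by a diagonal matrix of signs and making an arbitrarily small perturbation, we may assume that all the $2\times2$ blocks have positive off-diagonal entries.

Put $m_1=1$ and $t_1=1/2$, and choose $b_0$ so that $m_1R_0(t_1)=(G_1)_{11}$. For $l=1,\dots,d-1$, let $\begin{pmatrix}a&c\\c&a'\end{pmatrix}$ be the block with indices $\{l,l+1\}$. It belongs to $G_2$ for odd $l$ and to $G_1$ for even $l$. Determine $b_l$, $t_{l+1}$, and $m_{l+1}$, in this order, from

$$m_lR_l(t_l)=a,\qquad R_l(t_{l+1})=\frac{aa'}{c^2}R_l(t_l),\qquad m_{l+1}R_l(t_{l+1})=a'.$$

Since $aa'>c^2$, we have $R_l(t_{l+1})>R_l(t_l)$. The off-diagonal entry in (3.6) therefore has square $aa'R_l(t_l)/R_l(t_{l+1})=c^2$, as required.

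Choose $b_d$ so that $m_dR_d(t_d)=(G_1)_{dd}$. Finally, take $r=d+2$ and $m_{d+1}=m_{d+2}=0$, with arbitrary heights, and choose $b_{d+1},b_{d+2}>0$ to satisfy (3.2). The pair (3.6) is then $G\oplus0$.

Choosing $s$ small, then $L$ large in (3.3), and then applying Lemma 3.2, we obtain the realization theorem.

**THEOREM 3.3.** *For every staggered pair $G$, every $\varepsilon\in(0,1)$, and every $\eta>0$, there is an $\varepsilon$-perturbation $\Gamma_0$ of the flat cut such that $\operatorname{dist}(N[\Gamma_0],N^\flat\oplus G)<\eta$. It can be chosen polygonal, and it can be chosen $C^\infty$.* $\square$

## 4. Convergence and divergence for the continuous problem.

### 4.1. Commuting operators.

Suppose that $S_1e=ae$ and $S_2e=be$, and put $a'=\delta a^k$ and $b'=\delta b^k$. Then $Te=t(a,b)e$, where

$$t(a,b)=\frac{(b'-a)(a'-b)}{(a+a')(b+b')}.$$

A calculation gives

$$1-t=\frac{(a+b)(a'+b')}{(a+a')(b+b')},\qquad 1+t=\frac{2ab+2a'b'+(a-b)(b'-a')}{(a+a')(b+b')}.$$

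If $k\le0$, then $(a-b)(b'-a')\ge0$, so $|t|<1$. When $N_1$ and $N_2$ commute, they have a common orthonormal eigenbasis, and the iteration converges by dominated convergence.

If $k>0$, then $t(a,b)\to-\infty$ as $a\to\infty$ with $b$ fixed. Indeed, the numerator is asymptotic to $-\delta a^{1+k}$, and the denominator is positive and $O(a^{\max(1,k)})$. All values $a,b>0$ occur on rectangles. If $(0,\pi/\nu)\times(-l_1,l_2)$ is cut along $y=0$, then $\sin\nu x$ is a common eigenfunction with eigenvalues $\nu\coth\nu l_1$ and $\nu\coth\nu l_2$. These range independently over $(\nu,\infty)$, and $\nu>0$ is arbitrary.

**PROPOSITION 4.1.** *Let $\delta>0$. If $k\le0$, the iteration converges on every decomposition for which $N_1$ and $N_2$ commute. If $k>0$, it diverges exponentially on some rectangle with a straight cut.* $\square$

### 4.2. A four dimensional example.

Let $k=-\alpha$ with $\alpha>0$ and $\alpha\ne1$. Replacing $(S_1,S_2,\delta)$ with $(cS_1,cS_2,c^{1-k}\delta)$ leaves (2.2) unchanged, so it suffices to construct matrices for $\delta=1$. Set

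$$\Theta_1=\begin{pmatrix}2&0\\0&0\end{pmatrix},\quad\Theta_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\Theta=\Theta_1+\Theta_2,\quad K=\begin{pmatrix}1&0\\0&13\end{pmatrix},\quad J_i=\begin{pmatrix}0&\Theta_i\\-\Theta_i&0\end{pmatrix}.$$

For small $\tau>0$, define

$$E=(\tau K)^{1/\min(\alpha,1)},\quad D=\begin{pmatrix}E&0\\0&E^{-1}\end{pmatrix},\quad U_1=e^{-\tau J_1},\quad U_2=e^{\tau J_2},\quad S_i=U_iDU_i^T.$$

The matrices $U_i$ are orthogonal. The first rotates only the coordinate plane $\{1,3\}$, and the second rotates the planes $\{1,4\}$ and $\{2,3\}$. With the coordinates ordered as $2,3,1,4$, the pair $(S_1^{-1},S_2^{-1})$ is therefore staggered.

One of $E$ and $E^\alpha$ equals $\tau K$. Since $\alpha\neq1$, the other is $o(\tau)$, and hence

$$\|E\|\,\|E^\alpha\|=o(\tau^2). \tag{4.1}$$

Let $U=U_1^TU_2$, with $2\times2$ blocks $U_{11},U_{12},U_{21},U_{22}$. The diagonal blocks tend to $I$, and

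$$U_{12}=\tau\Theta+O(\tau^2),\qquad U_{21}=-\tau\Theta+O(\tau^2).$$

By (2.2), $U_2^TTU_2=C(U^T)C(U)$, where $C(U)=(D+D^k)^{-1}(D^kU-UD)$. Put $\widetilde C(U)=\operatorname{diag}(I,E^{-1})\,C(U)\operatorname{diag}(I,E)$. Block multiplication gives the exact formula

$$\widetilde C(U)=\begin{pmatrix}I+E^{1+\alpha}&0\\0&I+E^{1+\alpha}\end{pmatrix}^{-1}\begin{pmatrix}U_{11}-E^\alpha U_{11}E&U_{12}E-E^\alpha U_{12}\\E^\alpha U_{21}-U_{21}E&E^\alpha U_{22}E-U_{22}\end{pmatrix}.$$

Let $Y=-K\Theta$ if $\alpha<1$, and let $Y=\Theta K$ if $\alpha>1$. In both cases $\Theta E-E^\alpha\Theta=\tau Y+o(\tau)$. Using (4.1), we get

$$\widetilde C(U)=\begin{pmatrix}U_{11}&\tau^2Y\\\tau^2Y&-U_{22}\end{pmatrix}+o(\tau^2),\qquad\widetilde C(U^T)=\begin{pmatrix}U_{11}^T&-\tau^2Y\\-\tau^2Y&-U_{22}^T\end{pmatrix}+o(\tau^2).$$

Orthogonality of $U$ gives $U_{11}^TU_{11}=I-U_{21}^TU_{21}$ and $U_{22}^TU_{22}=I-U_{12}^TU_{12}$. Both equal $I-\tau^2\Theta^2+o(\tau^2)$. Thus $T$ is similar to

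$$I-\tau^2\begin{pmatrix}\Theta^2&-2Y\\2Y&\Theta^2\end{pmatrix}+o(\tau^2). \tag{4.2}$$

The block matrix in (4.2) is similar to the direct sum of $\Theta^2+2\mathrm iY$ and $\Theta^2-2\mathrm iY$. One of these is, up to transposition,

$$\Theta^2+2\mathrm iK\Theta=\begin{pmatrix}5+4\mathrm i&2+2\mathrm i\\2+26\mathrm i&1\end{pmatrix}.$$

This matrix has trace $6+4\mathrm i$ and determinant $53-52\mathrm i$. Its eigenvalues are $7+10\mathrm i$ and $-1-6\mathrm i$. Consequently $T$ has an eigenvalue

$$z=1+(1+6\mathrm i)\tau^2+o(\tau^2). \tag{4.3}$$

Taking $\tau$ small proves the next statement.

**LEMMA 4.2.** *For every $k<0$ with $k\ne-1$ and every $\delta>0$, there is a staggered pair of order four for which $\Pi_2\Pi_1$ has an eigenvalue with real part greater than one.* $\square$

The calculation also shows why two exponents escape. For $\alpha=0$, the matrix $E^\alpha$ cannot be made equal to $\tau K$. For $\alpha=1$, the terms discarded by (4.1) are of order $\tau^2$ and supply additional damping.

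### 4.3. Classification of the exponents.

Let $\mathcal K$ be a compact subset of $\{(k,\delta):k<0,\ k\ne-1,\ \delta>0\}$. We apply Lemma 2.2 with $O=\{\operatorname{Re}z>1\}$.

The pair that Lemma 4.2 provides at a point of $\mathcal K$ works throughout a neighborhood of that point. Finitely many such neighborhoods cover $\mathcal K$. Let $G$ be the direct sum of the corresponding pairs, which is again staggered. For the pair $N^\flat\oplus G$, the operator $\Pi_2\Pi_1$ has an eigenvalue in $O$ at every point of $\mathcal K$. By joint openness and compactness, the same is true for all pairs within some distance $\eta>0$ of $N^\flat\oplus G$. Theorem 3.3 supplies an interface whose pair is among them.

**THEOREM 4.3.** *For every compact $\mathcal K\subset\{k<0,\ k\ne-1,\ \delta>0\}$ and every $\varepsilon\in(0,1)$, there is an $\varepsilon$-perturbation of the flat cut with the following property. For all $(k,\delta)\in\mathcal K$, the operator $\Pi_2\Pi_1$ has an eigenvalue $z$ with $\operatorname{Re}z>1$, and the iteration diverges exponentially. The interface can be chosen polygonal, and it can be chosen $C^\infty$.* $\square$

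Together with Theorem 2.1 and Proposition 4.1, this settles the whole family (1.2).

**COROLLARY 4.4.** *For $k\in\mathbf R$, the following are equivalent.*

(i) *For some $\delta>0$, the iteration converges on every decomposition.*

(ii) *For every $\delta>0$, the iteration converges on every decomposition.*

(iii) *$k=0$ or $k=-1$.* $\square$

On the flat cut $S_1=S_2$, and $t(a,a)\to1$ as $a\to\infty$ for both surviving exponents. Hence no member of the family with a fixed weight is geometrically convergent in operator norm on every decomposition.

### 4.4. Periodic Robin parameters.

We now take $k=0$ and let the weight run periodically through $\delta_1,\dots,\delta_m>0$. Odd steps are performed on $\Omega_1$ and even steps on $\Omega_2$. We may assume that $m$ is even by repeating an odd cycle twice. Put $\delta_{m+1}=\delta_1$ and

$$\kappa=\prod_{n=1}^m\frac{\delta_n+\delta_{n+1}}{2\sqrt{\delta_n\delta_{n+1}}}.$$

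Then $\kappa>1$ unless the cycle is constant. If the weight changes only between full sweeps, section 4.1 gives convergence for all commuting pairs. The argument below is modeled on the discriminant method for periodic media [11].

Let $D=\operatorname{diag}(\tau,\tau^{-1})$, let $U$ be the rotation through an angle $\theta$, and take $S_1=D$ and $S_2=UDU^T$. Their inverses form a staggered pair. In the eigenbases of $S_1$ and $S_2$, an odd step with weight $\delta$ has matrix $(D+\delta I)^{-1}(\delta U-UD)$. An even step has the same matrix with $U^T$ in place of $U$.

Multiply these matrices by $\operatorname{diag}(1,\tau^{-1})$ on the left and by $\operatorname{diag}(1,\tau)$ on the right. As $\tau\to0$, they tend to $\Sigma Q_\delta$ and $Q_\delta\Sigma$, respectively, where

$$\Sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Q_\delta=\begin{pmatrix}\cos\theta&\delta^{-1}\sin\theta\\-\delta\sin\theta&\cos\theta\end{pmatrix}.$$

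Up to similarity, the matrix of one cycle therefore tends to $Q(\theta)=Q_{\delta_m}\cdots Q_{\delta_1}$, which is real and has determinant one.

The coefficient of $e^{\mathrm i\theta}$ in $Q_\delta$ is the rank one matrix $\frac12(1,\mathrm i\delta)^T(1,-\mathrm i/\delta)$. Hence $\operatorname{tr}Q(\theta)$ is a real trigonometric polynomial of degree $m$ in which $e^{\pm\mathrm im\theta}$ both have the coefficient $\prod_n\frac12(1+\delta_n/\delta_{n+1})=\kappa$. It follows that

$$\frac1{2m}\sum_{j=0}^{2m-1}(-1)^j\operatorname{tr}Q(j\pi/m)=2\kappa.$$

For some $\theta$ we thus have $|\operatorname{tr}Q(\theta)|\ge2\kappa$, and $Q(\theta)$ has an eigenvalue of modulus at least $\kappa+\sqrt{\kappa^2-1}$. We fix this $\theta$, take $\tau$ small, and apply Lemma 2.2 and Theorem 3.3.

**THEOREM 4.5.** *Let $\delta_1,\dots,\delta_m$ be a nonconstant positive cycle of even length. Let $1<\rho<\kappa+\sqrt{\kappa^2-1}$ and $\varepsilon\in(0,1)$. On some $\varepsilon$-perturbation of the flat cut, the error operator for one cycle of Lions's method has an eigenvalue of modulus greater than $\rho$. The interface can be chosen polygonal or $C^\infty$. Thus a positive periodic sequence of Robin parameters gives convergence on every decomposition if and only if it is constant.* $\square$

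## 5. Divergence for the discrete problem.

Fix a polygonal interface from Theorem 4.3 or 4.5. Let $V^h\subset H_0^1(\Omega)$ be the continuous piecewise linear functions on a shape regular family of triangulations that resolve $\Gamma_0$. Let $\Lambda^h$ be their trace space on $\Gamma_0$. The discrete algorithm of [5, section 4] replaces $S_i$ in (1.2) and (2.1) with the operator $S_i^h$ on $\Lambda^h$ whose $L^2$ quadratic form is the energy of the discrete harmonic extension.

Let $\pi_i^h$ be the orthogonal projection of $V_i$ onto $V^h|_{\Omega_i}$. The operator $N_i^h=\gamma_i\pi_i^h\gamma_i^*$ equals $(S_i^h)^{-1}$ on $\Lambda^h$ and vanishes on its orthogonal complement. As $h\to0$, we have $\pi_i^h\to I$ strongly. Since $\gamma_i^*$ is compact, $N_i^h\to N_i$ in norm. Lemma 2.2, with the compactness of $\mathcal K$ in the first case, transfers the unstable eigenvalues to the discrete algorithm.

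**COROLLARY 5.1.** *For a polygonal interface from Theorem 4.3, there is $h_0>0$ such that the discrete iteration has an eigenvalue with real part greater than one for all $h<h_0$ and $(k,\delta)\in\mathcal K$. For a polygonal interface from Theorem 4.5 and the given cycle, the discrete cycle has an eigenvalue of modulus greater than $\rho$ for all small $h$. In each case the iterates are unbounded for all initial errors outside a proper subspace of $\Lambda^h$.* $\square$

## 6. Parallel and relaxed algorithms.

The parallel algorithm [5, (5.2)–(5.5)], with the same weights on both subdomains, averages the two sets of Cauchy data. Its error operator is $(\Pi_1+\Pi_2)/2$.

Let $\Pi_2\Pi_1x=zx$ with $x\neq0$ and $\operatorname{Re}z>1$. Let $\mu$ be the square root of $z$ with positive real part. Then $(\operatorname{Re}\mu)^2\ge\operatorname{Re}z>1$. Put $y=\mu^{-1}\Pi_1x$. Since $\Pi_1$ and $\Pi_2$ are projections,

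$$\Pi_1x=\mu y,\qquad\Pi_1y=y,\qquad\Pi_2x=x,\qquad\Pi_2y=\mu x.$$

The vector $x+y$ is nonzero, since otherwise both projections would fix $x$ and $z$ would equal $1$. It is an eigenvector of $(\Pi_1+\Pi_2)/2$ with eigenvalue $(1+\mu)/2$, whose real part again exceeds one.

Relaxing a full iteration with a parameter $\vartheta>0$ replaces an eigenvalue $z$ by $1+\vartheta(z-1)$. This preserves the half plane $\operatorname{Re}z>1$, so damping does not remove the instability.

**COROLLARY 6.1.** *On the interface of Theorem 4.3, and for all $(k,\delta)\in\mathcal K$, the parallel algorithm with equal weights on the two subdomains diverges exponentially. Both the sequential and the parallel algorithm still do so when each full iteration is relaxed with any fixed $\vartheta>0$. For a polygonal interface, the same holds for the discrete algorithms with $h<h_0$.* $\square$

## 7. Comments and conclusions.

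Within the family (1.2), the unconditional convergence results of [5] cannot be extended to any further exponent, even one between $-1$ and $0$. The result for the Robin method cannot be extended to any nonconstant positive periodic weight.

Some dependence of the interface on the weights in Theorem 4.3 is unavoidable. Fix a decomposition and $k<0$, let $s_0$ be the least eigenvalue of $S_1$ and $S_2$, and suppose that $\delta\le s_0^{1-k}$. With $P=\delta(S_1^k+S_2^k)$, we have $F_2^{-1}TF_2=(I-PF_1)(I-PF_2)$ on $L^2(\Gamma_0)$. An eigenvector with eigenvalue $z\ne1$ lies in the range of $P$, so $z$ is also an eigenvalue of

$$(I-P^{1/2}F_1P^{1/2})(I-P^{1/2}F_2P^{1/2}).$$

Both factors are contractions, because $\|P\|\,\|F_i\|\le2\delta s_0^{k-1}\le2$. Hence there is no unstable eigenvalue for such small weights.

Our examples have no uniform curvature bound, and the growth factor (4.3) is close to one. They exclude general convergence theorems, but they do not show that divergence is common on simple interfaces. We make no claim about Krylov acceleration, or about norms shared by both subdomains as in [5, Corollary 3.4]. We also leave open whether, for a given negative $k\neq-1$, one Lipschitz interface can cause divergence for all large $\delta$.

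## REFERENCES

[1] G. ALEFELD, *Some convergence results for the Peaceman–Rachford method in the noncommutative case*, in Numerical Treatment of Differential Equations, Lecture Notes in Math. 631, Springer, Berlin, 1978.

[2] D. BUCUR AND M. NAHON, *Stability and instability issues of the Weinstock inequality*, Trans. Amer. Math. Soc., 374 (2021), pp. 2201–2223.

[3] X. CLAEYS, *Non-local variant of the optimised Schwarz method for arbitrary non-overlapping subdomain partitions*, ESAIM Math. Model. Numer. Anal., 55 (2021), pp. 429–448.

[4] Y. COLIN DE VERDIÈRE, *Construction de laplaciens dont une partie finie du spectre est donnée*, Ann. Sci. École Norm. Sup. (4), 20 (1987), pp. 599–615.

[5] Q. DU, *Optimization based nonoverlapping domain decomposition algorithms and their convergence*, SIAM J. Numer. Anal., 39 (2001), pp. 1056–1077.

[6] M.J. GANDER, *Optimized Schwarz methods*, SIAM J. Numer. Anal., 44 (2006), pp. 699–731.

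[7] M.J. GANDER AND G.H. GOLUB, *A non-overlapping optimized Schwarz method which converges with arbitrarily weak dependence on h*, in Proceedings of the Fourteenth International Conference on Domain Decomposition Methods, 2003.

[8] J.K. HALE AND G. RAUGEL, *Reaction-diffusion equation on thin domains*, J. Math. Pures Appl., 71 (1992), pp. 33–95.

[9] T. KATO, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[10] P.L. LIONS, *On the Schwarz alternating method III: A variant for nonoverlapping subdomains*, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1990, pp. 202–223.

[11] W. MAGNUS AND S. WINKLER, *Hill's Equation*, Interscience, New York, 1966.

[12] C. PEARCY, *On convergence of alternating direction procedures*, Numer. Math., 4 (1962), pp. 172–176.

[13] C. PECHSTEIN, *A unified theory of non-overlapping Robin–Schwarz methods: Continuous and discrete, including cross points*, arXiv:2204.03436, 2022.
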